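\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mW}{\bm{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Short Proof that Lipschitz Filters Preserve\\ the Continuity of Latent States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential equation can be fitted to encoded video frames only if the latent states vary continuously with the physical state. Zhu, Pan and Li proved that, for rigid bodies moving in the plane, a convolutional encoder has this property when its first $L^*$ filters are Lipschitz, and that strides of two reduce the Lipschitz constant for translations by the factor $2^{L^*-1}$. Their proof follows a displacement through the network one layer at a time. We give a shorter proof that makes no estimate on any hidden feature map. The encoder is a single convolution, a difference of its filter can be placed on any one of the filter's factors, and one division with remainder then gives the bound. The argument needs only two Lipschitz filters and no condition at the image boundary. It holds for arbitrary strides, has an explicit constant, and shows that rotations gain the same factor as translations.
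\end{abstract}

\section{Introduction}

Many dynamical systems are observed through a camera. A common way to model them is to compress each frame with a convolutional neural network (CNN) and to fit a differential equation to the resulting latent states. Pixel values jump when an object moves, however, so the latent states need not lie on a regular trajectory.

\citet[Theorem 3.1]{zhu2025} gave a sufficient condition for regularity, on which their continuity-preserving autoencoders are based. If the first $L^*$ filters are samples of Lipschitz functions and the first $L^*-1$ strides equal two, then, as the pixel size tends to zero, the latent state is Lipschitz in the positions and angles of the observed bodies. The constant for the positions carries the factor $2^{-(L^*-1)}$.

Most of their proof is devoted to this factor. It introduces networks evaluated on shifted grids, proves an equivariance property for them, and derives a recursion for the change in each feature map. It then separates the bodies and distributes the binary digits of each translation among the layers. Rotations and translations smaller than a pixel need a separate argument.

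We estimate the filter of the whole encoder instead, before any image or motion is considered. The results are the following.
\begin{itemize}
\item We prove the theorem of Zhu, Pan and Li (Corollary~\ref{cor:main}) from two short lemmas and a change of variables. Translations, rotations and any number of bodies are treated at once.
\item We remove their assumption that the feature maps vanish near the boundary, and we require only the filters of layers $1$ and $L^*$ to be Lipschitz.
\item We obtain a bound at every resolution and for all strides (Theorem~\ref{thm:main}), in which the product of the strides divides the rotation term as well.
\end{itemize}

\subsection{Related works}

\textbf{Continuity of latent states}.
The model and the theorem are due to \citet{zhu2025}, whose proof is the only earlier one known to us. We keep two of its ideas. One is the change of variables along the motion, which they use for $L^*=1$. The other is that a shift aligned with the grid of a deep layer can be absorbed by the filter of that layer.

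\textbf{Composition of strided convolutions}.
A cascade of strided convolutions is one strided convolution, whose filter is the convolution of dilated copies of the individual filters. This is a classical consequence of the noble identities of multirate signal processing \citep{vaidyanathan1993}. Written as a factorization of polynomials, it underlies the study of linear convolutional networks by \citet{kohn2022,kohn2024}. Lemma~\ref{lem:one} is this identity, and we include its proof in order to check the padding. Moving a difference onto one factor of a convolution is also a standard device.

\textbf{Stability of convolutional features}.
Stability under translations and deformations has been studied for scattering networks \citep{mallat2012} and for convolutional kernel networks \citep{bietti2019}. For signals on $\R^d$, with pooling modeled by dilation, \citet[Theorem 1]{wiatowski2018} bound the effect of a global translation by a multiple of its length divided by the product of the pooling factors. On a pixel grid, exact equivariance survives only for multiples of the total stride \citep{azulay2019}. \citet[Theorem 7]{sundaramoorthi2019} treat subsampled networks with smooth filters by estimating the first layer and propagating the estimate, which does not divide the shift by the strides. These works allow nonlinear layers, but they do not give the present bound for pixel images of independently moving bodies.

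\section{Latent states extracted from images}

Throughout, we use the setting of \citet{zhu2025}. A physical state $z\in\mathcal{Z}\subset\R^D$ evolves according to $\dot z=f(z)$. In state $z$ the objects occupy a Borel set $\cS(z)\subset[0,1]^2$. A camera $\mI_\delta$ with pixel size $\delta$ records this set, and an encoder $\mathcal{E}_\delta$ returns the latent state
\[
Z_\delta(z)=\mathcal{E}_\delta\circ\mI_\delta\circ\cS(z).
\]
For fixed $\delta$ this map takes finitely many values, so its continuity is understood asymptotically.

\begin{definition}[\citealp{zhu2025}]
The family $\{Z_\delta\}$ is $\delta$-continuous if there is a constant $c$ such that, for each pair $z_1,z_2\in\mathcal{Z}$, the inequality $\norm{Z_\delta(z_1)-Z_\delta(z_2)}_\infty\le c\norm{z_1-z_2}$ holds for all sufficiently small $\delta$.
\end{definition}

Here $\norm{\cdot}$ is the Euclidean norm. Latent states are measured by their largest absolute entry $\norm{\cdot}_\infty$, as in the original proof. We write $\norm{\cdot}_1$ for the sum of the absolute entries of an array and $|\cdot|$ for the Lebesgue measure of a set.

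\section{Continuity of convolutional encoders}

\subsection{Mathematical formulation}

Let $\delta=1/(I+1)$. The pixel with index $p\in\{0,\dots,I\}^2$ is the closed square $\delta(p+[0,1]^2)$. The entry $[\mI_\delta(\Omega)]_p$ is $1$ if this square meets $\Omega$, and $0$ otherwise.

The encoder has $L$ layers with strides $s_1,\dots,s_L$. Put $P_0=1$ and $P_l=s_1\cdots s_l$. An image $\mI_0$ is mapped to $\mathcal{E}_\delta(\mI_0)=\mI_L$, where
\begin{equation}\label{eq:cnn}
[\mI_l]_i=\sum_{j\in\{0,\dots,J_l\}^2}[\mW_l]_j\,[\mI_{l-1}]_{s_li+j},
\qquad i\in\{0,\dots,\lfloor I/P_l\rfloor\}^2 .
\end{equation}
For $l=0,\dots,L$, the array $\mI_l$ is padded with zeros at all other indices in $\Z_{\ge0}^2$. As in the original theorem, there are no activation layers. The filters are
\begin{equation}\label{eq:filter}
[\mW_l]_j=\varepsilon_l\,\cW_l(\delta j),\qquad j\in\Z^2,
\end{equation}
where $\varepsilon_l>0$ and the function $\cW_l:\R^2\to[-1,1]$ vanishes outside $[0,J_l\delta]^2$.

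Fix a layer $L^*\in\{1,\dots,L\}$. All we need from the normalization is that, for constants $M$ and $\kappa$ independent of $\delta$,
\begin{equation}\label{eq:normal}
\norm{\mW_l}_1\le M\quad(1\le l\le L),\qquad \varepsilon_1,\ \varepsilon_{L^*}\le\kappa\delta^2 .
\end{equation}
\citet[Appendix A.2.1]{zhu2025} take $J_l=\mathcal{O}(1/\delta)$, $\varepsilon_1=\delta^2/|\cS|$ and $\varepsilon_l=\delta^2$ for $l\ge2$, where $|\cS|\in(0,1]$ is the total area of the objects. This choice satisfies \eqref{eq:normal} with $\kappa=1/|\cS|$.

\subsection{Modeling of motion}

The objects are $K$ rigid bodies, given by bounded Borel sets $\Omega_k\subset\R^2$ with reference points $o_k$. A state $z=(z^t,z^r)$ lists their translations $z^t=(r_1,\dots,r_K)$ and their angles $z^r=(\theta_1,\dots,\theta_K)$. With $R_\theta$ denoting rotation by $\theta$,
\begin{equation}\label{eq:motion}
\cS(z)=\bigcup_{k=1}^K T_k^z(\Omega_k),\qquad T_k^z(x)=o_k+R_{\theta_k}(x-o_k)+r_k .
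\end{equation}
For every $z\in\mathcal{Z}$, the sets $T_k^z(\Omega_k)$ are disjoint subsets of $[0,1]^2$. Hence $|\cS|=\sum_k|\Omega_k|$ does not depend on $z$. Let $\rho=\max_k\sup_{x\in\Omega_k}\norm{x-o_k}$.

Let $\cS_\delta(z)$ be the union of the pixels that meet $\cS(z)$, and let
\[
\eta_\delta(z)=|\cS_\delta(z)\setminus\cS(z)|\,/\,|\cS|
\]
be the relative area added by the camera. The set $\cS_\delta(z)$ contains the closure $\overline{\cS(z)}$ and lies within distance $\sqrt2\delta$ of it. Therefore $\eta_\delta(z)\to0$ if and only if
\begin{equation}\label{eq:closure}
|\overline{\cS(z)}\setminus\cS(z)|=0 .
\end{equation}
This holds for closed bodies and for bodies whose boundaries have zero area. It is implicit in \citet[Appendix A.2.2]{zhu2025}, where pixel sums are taken to converge to integrals over $\cS(z)$, and we too regard it as part of the model when $\delta\to0$. Appendix~\ref{app:closure} shows that the theorem would be false if nothing of this kind were assumed.

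\subsection{Why strides improve continuity}

Seen from the input image, the weights of layer $L^*$ are spaced $P=s_1\cdots s_{L^*-1}$ pixels apart. A shift by $Pq$ pixels therefore moves this filter by only $q$ of its own entries. Any integer shift has the form $Pq+e$, where $e$ is less than $P$ pixels long in each direction. The first filter absorbs $e$ at a cost of order $P\delta$, which vanishes with $\delta$. There is thus no need to divide $e$ among the layers in between.

\subsection{Quantifying continuity of the encoder}

The following estimate is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Consider the encoder \eqref{eq:cnn}--\eqref{eq:normal} and the motion \eqref{eq:motion}. Suppose that $\cW_1$ and $\cW_{L^*}$ are Lipschitz on $\R^2$ with constant $c_{\cW}$. Put $P=s_1\cdots s_{L^*-1}$ and $C_0=\kappa|\cS|M^{L-1}$. Then, for every $\delta$ and all $z_1,z_2\in\mathcal{Z}$,
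\begin{equation}\label{eq:main}
\begin{aligned}
\norm{Z_\delta(z_1)-Z_\delta(z_2)}_\infty\le{}&
\frac{C_0c_{\cW}}{P}\Big(\norm{z_1^t-z_2^t}+\rho\norm{z_1^r-z_2^r}\Big)\\
&+C_0\Big(\sqrt2\,c_{\cW}P\delta+\eta_\delta(z_1)+\eta_\delta(z_2)\Big).
\end{aligned}
\end{equation}
\end{theorem}

By \eqref{eq:closure}, the second line of \eqref{eq:main} tends to zero with $\delta$. Taking $P=2^{L^*-1}$ and discarding the factor $1/P$ in the rotation term gives the theorem of Zhu, Pan and Li, without their Assumption 3.1 on the boundary.

\begin{corollary}[{\citealp[Theorem 3.1]{zhu2025}}]\label{cor:main}
Suppose that $\cW_1,\dots,\cW_{L^*}$ are Lipschitz with constant $c_{\cW}$ and that $s_1=\dots=s_{L^*-1}=2$. Then, for all $z_1,z_2\in\mathcal{Z}$,
\[
\limsup_{\delta\to0}\norm{Z_\delta(z_1)-Z_\delta(z_2)}_\infty
\le Cc_{\cW}\norm{z_1^r-z_2^r}+\frac{Cc_{\cW}}{2^{L^*-1}}\norm{z_1^t-z_2^t},
\]
where $C=C_0\max\{1,\rho\}$ depends neither on $\delta$ nor on the states.
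\end{corollary}

The right side is positive unless $z_1=z_2$ or the encoder is zero. With $2C$ in place of $C$, the inequality therefore holds for all sufficiently small $\delta$, and $\{Z_\delta\}$ is $\delta$-continuous.

No power of two is concealed in $C$. Under the original normalization $C_0=M^{L-1}$, whatever $L^*$ and the strides may be. The corresponding constant for translations in the original proof is $M_{\mathcal{I}}\sum_{n=0}^{L-1}M_\phi^n$. There $M_\phi$ plays the role of $M$, and $M_{\mathcal{I}}$ bounds the normalized masses of the feature maps, starting with that of the input, which is at least one. The shorter argument thus loses nothing in the constant.

\section{Summary}

The continuity of the latent states, including the gain from the strides, follows from a difference bound for a single filter. This bound does not involve the images or the motion. For that reason it needs no condition on the feature maps, and it applies to rotations and to several bodies as readily as to one translation.

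Like the original theorem, our result concerns linear layers. Nonlinear layers after layer $L^*$ can be accommodated if they are Lipschitz in the maximum norm uniformly in $\delta$, by applying Theorem~\ref{thm:main} with $L=L^*$ and composing. Activations before layer $L^*$ destroy the representation by one filter, and we make no claim about that case.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsubsection{Representation of the encoder by one filter}

Define $U_l:\Z^2\to\R$ by $U_l(P_{l-1}j)=[\mW_l]_j$ for $j\in\Z^2$, and $U_l=0$ off the lattice $P_{l-1}\Z^2$. Let $H_l=U_1*\dots*U_l$, where $*$ is convolution on $\Z^2$ and $H_0$ is the unit impulse at the origin. Each $H_l$ has finite support in $\Z_{\ge0}^2$.

\begin{lemma}\label{lem:one}
For $0\le l\le L$ and $i\in\Z_{\ge0}^2$, we have $[\mI_l]_i=\sum_{p\in\Z_{\ge0}^2}H_l(p)\,[\mI_0]_{P_li+p}$.
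\end{lemma}

\begin{proof}
The case $l=0$ is trivial, so let $l\ge1$. If $i$ is a padding index, then a coordinate of $P_li$ exceeds $I$ and both sides vanish. Otherwise \eqref{eq:cnn} and induction give
\[
[\mI_l]_i=\sum_{j,p}U_l(P_{l-1}j)\,H_{l-1}(p)\,[\mI_0]_{P_li+P_{l-1}j+p},
\]
which is the claim because $H_l=H_{l-1}*U_l$.
\end{proof}

\subsubsection{Differences of the filter}

Write $H=H_L$ and $A=\kappa M^{L-1}$, so that $C_0=A|\cS|$.

\begin{lemma}\label{lem:two}
For all $p,h\in\Z^2$,
\[
|H(p)|\le A\delta^2,\qquad
|H(p+h)-H(p)|\le Ac_{\cW}\delta^3\Big(\frac{\norm{h}}{P}+\sqrt2\,(P-1)\Big).
\]
\end{lemma}

\begin{proof}
Let $l\in\{1,L^*\}$. Convolution is commutative, so $H=U_l*V$, where $V$ is the convolution of the other $L-1$ factors and $\norm{V}_1\le M^{L-1}$. Hence $\norm{H}_\infty\le\norm{U_l}_\infty\norm{V}_1\le A\delta^2$. A shift by $P_{l-1}q$, with $q\in\Z^2$, preserves the lattice carrying $U_l$ and shifts the index in \eqref{eq:filter} by $q$. Thus
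\begin{equation}\label{eq:shift}
\norm{H(\cdot+P_{l-1}q)-H}_\infty
\le\norm{U_l(\cdot+P_{l-1}q)-U_l}_\infty\norm{V}_1
\le Ac_{\cW}\delta^3\norm{q}.
\end{equation}
Now round each coordinate of $h/P$ toward zero to write $h=Pq+e$, with $q,e\in\Z^2$, $\norm{q}\le\norm{h}/P$ and $\norm{e}\le\sqrt2(P-1)$. Apply \eqref{eq:shift} with $l=L^*$ to the shift $Pq$ and with $l=1$ to the shift $e$, and add.
\end{proof}

\subsubsection{Integration over the bodies}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an output index $i$, and put $\psi(x)=\delta^{-2}H(\lfloor x/\delta\rfloor-P_Li)$ for $x\in\R^2$, with the floor taken in each coordinate. Since $\delta\norm{\lfloor x/\delta\rfloor-\lfloor y/\delta\rfloor}\le\norm{x-y}+\sqrt2\delta$, Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:psi}
|\psi(x)|\le A,\qquad
|\psi(x)-\psi(y)|\le Ac_{\cW}\Big(\frac{\norm{x-y}}{P}+\sqrt2P\delta\Big).
\end{equation}
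By Lemma~\ref{lem:one}, $[Z_\delta(z)]_i=\int_{\cS_\delta(z)}\psi$. The bodies are disjoint and each $T_k^z$ preserves area, so
\begin{equation}\label{eq:integral}
[Z_\delta(z)]_i=\sum_{k=1}^K\int_{\Omega_k}\psi\big(T_k^z(x)\big)\,dx+\int_{\cS_\delta(z)\setminus\cS(z)}\psi(x)\,dx .
\end{equation}
The last integral is at most $C_0\eta_\delta(z)$ in absolute value. For $x\in\Omega_k$, \eqref{eq:motion} gives
\[
\norm{T_k^{z_1}(x)-T_k^{z_2}(x)}\le\norm{z_1^t-z_2^t}+\rho\norm{z_1^r-z_2^r}.
\]
Subtract \eqref{eq:integral} at $z_2$ from \eqref{eq:integral} at $z_1$, and apply \eqref{eq:psi} under each integral over $\Omega_k$. Since $A\sum_k|\Omega_k|=C_0$ and $i$ was arbitrary, this yields \eqref{eq:main}.
\end{proof}

\subsection{The case of arbitrary Borel bodies}\label{app:closure}

This section is not needed for the proof. It examines what happens when \eqref{eq:closure} fails.

We always have $|\cS_\delta(z)\setminus\overline{\cS(z)}|\to0$. If the closures $T_k^z(\overline{\Omega}_k)$ overlap only in sets of zero area, then \eqref{eq:integral} holds with $\overline{\Omega}_k$ and $\overline{\cS(z)}$ in place of $\Omega_k$ and $\cS(z)$. Corollary~\ref{cor:main} then follows as before, with $C_0=A\sum_k|\overline{\Omega}_k|$. In particular, no regularity is needed when $K=1$.

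For two interleaved Borel sets the conclusion can fail. Let $B=[\frac14,\frac12]$, and set
\[
F=\{\tfrac14\}\cup\bigcup_{n\ge1}\big[\tfrac14+\tfrac1{8n},\ \tfrac14+\tfrac1{8n-4}\big],\qquad
\Omega_1=F\times(B\cap\mathbb{Q}),\qquad
\Omega_2=F\times(B\setminus\mathbb{Q}).
\]
In the state $z(t)$, for $0\le t\le\frac14$, leave $\Omega_1$ in place and translate $\Omega_2$ by $(t,0)$. The bodies remain disjoint, and $\overline{\cS(z(t))}=(F\cup(F+t))\times B$.

Take $L=2$ and $L^*=1$, so that the boundary assumption of \citet{zhu2025} is vacuous. Use unit strides, $J_l=1/\delta$, the original normalization, and $\cW_1=\cW_2=w$, where $w(x)=\operatorname{dist}(x,\R^2\setminus[0,1]^2)$. For the output index $i=0$, the function $\psi$ is a Riemann sum that converges uniformly to $|\cS|^{-1}\int w(y)w(x-y)\,dy$. This limit is at least some $\gamma>0$ on $[\frac14,\frac34]^2$. Consequently
\[
\lim_{\delta\to0}\big([Z_\delta(z(t))]_0-[Z_\delta(z(0))]_0\big)\ge\frac{\gamma}{4}\,|(F+t)\setminus F| .
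\]
For any $N$ and all sufficiently small $t$, each of the first $N$ intervals of $F$ contributes length $t$ to $(F+t)\setminus F$. The right side is therefore not $\mathcal{O}(t)$, and no constant $C$ satisfies the inequality of Corollary~\ref{cor:main}.

\end{document}
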